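\documentclass[twocolumn]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\pr}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\ \ }
\newcommand{\done}{\hfill$\square$\par}

\begin{document}
\title{\bf A Short Proof of Robust SPR Synthesis for Polynomial Segments and Low-Order Interval Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\em\small
\noindent{\bf Abstract:} Wang and Yu showed that a Hurwitz stable segment or interval family of monic real polynomials of order $n\le4$ has a common strictly positive real (SPR) numerator of order $n$. We give a short, elementary and constructive proof. For segments, the numerator comes from a homogeneous linear system with more unknowns than equations, and the argument works for every $n$. For fourth-order interval families, it comes from one sum-of-squares identity.

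\noindent{\bf Keywords:} Strict Positive Realness, Robust Synthesis, Polynomial Segments, Interval Polynomials, Rational Interpolation, Sums of Squares.\par}

\section*{\centering 1. INTRODUCTION}

Strictly positive real (SPR) transfer functions enter the standard criteria for absolute stability and for the convergence of adaptive and identification schemes. When the denominator is uncertain, these criteria lead to a synthesis problem [1,2]: given a family of Hurwitz polynomials of order $n$, find one polynomial $c$ of order $n$ such that $c/f$ is SPR for every member $f$.

For fourth-order interval families, Anderson et al.\ [2] proposed a linear programming solution, and Betser and Zeheb [3] found that the program can be infeasible. Wang and Yu [4,5] then proved that a numerator nevertheless exists. The main result of [4] covers monic stable segments and interval families of order at most four. Its proof attaches an ellipse to each quartic and studies common tangents as the ellipse moves along a segment.

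The segment theorem was later extended to all orders by Yu, Wang and Ackermann [6], using families of ellipses and tangent hyperplanes. Xiong et al.\ [7] recently gave another proof, based on convex separation, a contact certificate at a first failure of synthesis, and opposing bounds on the degree of a greatest common divisor. For monic interval families, Xu et al.\ [8] showed, with a computer-assisted case analysis, that stability guarantees a numerator exactly when $n\le9$.

This paper reproves the whole result of [4], together with the segment theorem in all orders. The theorems are known, and the contribution is the proof. For a segment with endpoints $a,b$, we form a combination of $a$ and $b$ with polynomial weights and divide out the frequencies at which their phases cross. The weights are sums of squares. This makes them nonnegative, and it reduces the divisibility requirement to linear equations, which are solvable by counting unknowns. The only stability criterion needed is the Routh--Hurwitz inequality for cubics and quartics, and it is used only for interval families.

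Several ingredients have earlier sources. The phase viewpoint goes back to [2]. Mosquera and P\'erez [9,10] approached the two-polynomial problem algebraically and through interpolation on the imaginary axis, although the equal-order question remained open after their work (see [6]). Linearizing a rational interpolation problem is a classical device. For quartic interval families, the form of the cubic numerator and the reduction to two vertices are taken from [4, Lemmas 6 and 8]. Adding a member of the family to obtain strict positivity appears in [8, Lemma 2.5]. None of these results is assumed below.

\section*{\centering 2. MAIN RESULTS}

Let $H^n$ be the set of monic real polynomials of degree $n\ge1$ whose zeros all lie in $\re s<0$. Such polynomials have positive coefficients. We write $j=\sqrt{-1}$.

\head{Definition 1} For $f\in H^n$ and a real polynomial $c$, the ratio $c/f$ is SPR if $\deg c=n$ and $\re[c(j\omega)/f(j\omega)]>0$ for all $\omega\in\R$.

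\head{Theorem 1} {\em Let $n\ge1$, and suppose that $(1-\theta)a+\theta b\in H^n$ for all $\theta\in[0,1]$. Then there is a monic real polynomial $c$ of degree $n$ such that $c/[(1-\theta)a+\theta b]$ is SPR for all $\theta\in[0,1]$.}

\head{Theorem 2} {\em Let $1\le n\le4$, and suppose that the interval family
\[
K=\Big\{s^n+\sum_{i=1}^n a_is^{n-i}:\ a_i\in[a_i^-,a_i^+]\Big\},
\]
where $a_i^-\le a_i^+$, is contained in $H^n$. Then there is a monic real polynomial $c$ of degree $n$ such that $c/a$ is SPR for all $a\in K$.}

\medskip
Theorem 1 contains Theorems 1 and 3 of [4], and Theorem 2 contains Theorems 2 and 4 of [4].

\section*{\centering 3. PROOFS OF MAIN RESULTS}

For real polynomials $f,g$ and $\omega\in\R$, put
\[
\pr{g}{f}(\omega)=\re\big[g(j\omega)\overline{f(j\omega)}\big].
\]
This expression is bilinear, and for $f\in H^n$ it has the sign of $\re[g(j\omega)/f(j\omega)]$. In both theorems, $c$ will be a member of the family plus a large multiple of a polynomial $d$ of lower degree. Lemmas 1 and 2 construct $d$ for segments, and Lemma 3 constructs it for interval families.

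\head{Lemma 1} {\em Let $x_1,\dots,x_{2m+1}$ be distinct real numbers and let $\rho_1,\dots,\rho_{2m+1}>0$. There are real polynomials $\alpha,\beta$ of degree at most $2m$, nonnegative on $\R$, such that $\beta(x_k)=\rho_k\alpha(x_k)$ for all $k$, and $\beta>0$ at every real point other than the $x_k$.}

\head{Proof:} Put $\varepsilon=\min_k\rho_k$. For real polynomials $u,v$ of degree at most $m$, the conditions
\begin{equation}
v(x_k)=\sqrt{\rho_k-\varepsilon}\;u(x_k),\quad 1\le k\le 2m+1,
\label{lin}
\end{equation}
are $2m+1$ homogeneous linear equations in $2m+2$ coefficients. Choose a solution $(u,v)\ne(0,0)$ with $\max(\deg u,\deg v)$ as small as possible. Every common real zero of $u$ and $v$ is one of the $x_k$, since any other could be divided out. Take
\[
\alpha=u^2,\qquad \beta=v^2+\varepsilon u^2.
\]
Squaring (\ref{lin}) gives $\beta(x_k)=\rho_k\alpha(x_k)$. \done

\head{Lemma 2} {\em Under the hypothesis of Theorem 1, there is a real polynomial $d$ of degree less than $n$ (possibly zero) such that $\pr da\ge0$ and $\pr db\ge0$ on $\R$, and $\pr db>0$ wherever $\pr ab\le0$.}

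\head{Proof:} Put $A(\omega)=a(j\omega)$, $B(\omega)=b(j\omega)$ and
\[
W=\im(A\overline B).
\]
Then $W$ is an odd real polynomial in $\omega$. At a real zero of $W$ the ratio $B/A$ is real. It is positive, because by stability the segment joining $A(\omega)$ to $B(\omega)$ avoids $0$. Hence $W\ne0$ wherever $\pr ab\le0$. If $W\equiv0$, take $d=0$.

Otherwise $W$ has odd degree, so it changes sign at an odd number of points $x_1,\dots,x_{2m+1}$. Let $R=\pm\prod_k(\omega-x_k)$, with the sign chosen so that the polynomial $W/R$ is nonnegative on $\R$. Apply Lemma 1 with $\rho_k=B(x_k)/A(x_k)$. Since $\alpha B-\beta A$ vanishes at every $x_k$,
\begin{equation}
D=\frac{j(\alpha B-\beta A)}{R}
\label{D}
\end{equation}
is a complex polynomial in $\omega$, of degree at most $2m+n-(2m+1)=n-1$. Multiplying (\ref{D}) by $\overline A$ and by $\overline B$ and taking real parts, we get
\begin{equation}
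\re(D\overline A)=\alpha\,\frac WR,\qquad
\re(D\overline B)=\beta\,\frac WR .
\label{key}
\end{equation}
Both are nonnegative on $\R$, and the second is positive wherever $W\ne0$.

Finally, let $d(s)$ be obtained from $D(-js)$ by taking the real part of each coefficient, so that $d(j\omega)=\frac12[D(\omega)+\overline{D(-\omega)}]$. Since $A(-\omega)=\overline{A(\omega)}$, the value $\pr da(\omega)$ is the mean of the values of $\re(D\overline A)$ at $\omega$ and $-\omega$. The same holds for $b$ and $B$. Thus $d$ has the required properties. \done

\head{Lemma 3} {\em Under the hypothesis of Theorem 2, there is a real polynomial $d$ of degree less than $n$ such that $\pr da(\omega)>0$ for all $a\in K$ and all real $\omega\ne0$.}

\head{Proof:} Write $t=\omega^2$. For $n=1,2,3$ take $d=1$, $d=s$ and $d=s^2+a_1^-s$, respectively. The corresponding values of $\pr da$ are
\[
a_1,\qquad a_1t,\qquad t\,[(a_1-a_1^-)t+a_1^-a_2-a_3].
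\]
In the last case $a_1^-a_2>a_3$, by the Routh--Hurwitz inequality for $s^3+a_1^-s^2+a_2s+a_3\in K$.

Let $n=4$. Then $a(j\omega)=E(t)+j\omega O(t)$, where $E=t^2-a_2t+a_4$ and $O=a_3-a_1t$. For $t\ge0$ we have $E\le E_+$ and $O_-\le O\le O_+$, where
\[
E_+=t^2-a_2^-t+a_4^+,\qquad O_\pm=a_3^\pm-a_1^\mp t.
\]
The Routh--Hurwitz inequality $a_1a_2a_3>a_3^2+a_1^2a_4$ says that $E$ is negative at the zero of $O$. Apply it to the two members of $K$ with parts $(E_+,O_\pm)$. It follows that $E_+=(p-t)(q-t)$ with $0<p<q$, and that $O_\pm(p)>0>O_\pm(q)$. Therefore
\[
O_\pm=\lambda_\pm(q-t)+\mu_\pm(p-t),\qquad \lambda_\pm,\mu_\pm>0.
\]

The difference $O_+-O_-$ has nonnegative coefficients, so it is either identically zero or positive at both $p$ and $q$. Hence either the points $(\lambda_\pm,\mu_\pm)$ coincide, or $\lambda_+>\lambda_-$ and $\mu_+<\mu_-$. In both cases they lie on a line of negative slope. As they are in the open first quadrant, this line has an equation $g\lambda+h\mu=1$ with $g,h>0$. For $G=h(q-t)+g(p-t)$, expansion gives
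\begin{equation}
GO_\pm-E_+=h\lambda_\pm(q-t)^2+g\mu_\pm(p-t)^2>0 .
\label{sos}
\end{equation}
Take $d(s)=s^2+sG(-s^2)$, so that $d(j\omega)=-t+j\omega G(t)$. For $a\in K$ and $t>0$,
\[
\pr da=t\,(GO-E)\ge t\min_\pm\,(GO_\pm-E_+),
\]
which is positive by (\ref{sos}). \done

\head{Lemma 4} {\em Let $F\subset H^n$ be compact, let $f_0\in F$, and let $d$ be a real polynomial of degree less than $n$. Suppose that, for each $f\in F$, we have $\pr df\ge0$ on $\R$ and $\pr df>0$ wherever $\pr{f_0}f\le0$. Then, for all sufficiently large $\kappa$, the monic polynomial $c=f_0+\kappa d$ satisfies $\pr cf>0$ on $\R$ for all $f\in F$.}

\head{Proof:} As a polynomial in $\omega$, $\pr{f_0}f$ is monic of degree $2n$, with coefficients bounded over $F$. Hence
\[
S=\{(f,\omega)\in F\times\R:\ \pr{f_0}f(\omega)\le0\}
\]
is compact. Outside $S$, the sum $\pr{f_0}f+\kappa\pr df$ is positive for every $\kappa\ge0$. On $S$, it is positive once $\kappa$ exceeds an upper bound for the continuous function $-\pr{f_0}f/\pr df$. \done

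\medskip
Theorem 1 follows from Lemmas 2 and 4 with $F=\{a,b\}$ and $f_0=a$. Indeed, $\pr aa>0$ everywhere, and positivity of $\pr ca$ and $\pr cb$ extends to the segment by linearity.

Theorem 2 follows from Lemmas 3 and 4 with $F=K$ and any $f_0\in K$, since $\pr{f_0}a(0)=f_0(0)a(0)>0$ for all $a\in K$. \done

\section*{\centering 4. DISCUSSIONS AND EXAMPLES}

We carry out each construction once. As before, $t=\omega^2$.

\head{Example 1} Let
\begin{align*}
a&=s^4+3s^3+5s^2+6s+4,\\
b&=s^4+6s^3+5s^2+21s+4.
\end{align*}
Every member of the segment has $E=(t-1)(t-4)$, and the zero of its $O$ lies in $[2,7/2]$, so the segment is stable. Neither endpoint is a common numerator, because $\pr ab=-23$ at $t=3$.

Here $W=3\omega(t-1)(t-4)(t-5)$. At the points $0,\pm1,\pm2,\pm\sqrt5$ the ratio $B/A$ equals $1,5,\frac12,1$. Thus $m=3$ and $\varepsilon=\frac12$, and (\ref{lin}) is solved by $u=\omega(t-3)$, $v=\sqrt2\,\omega(t-4)$. Formulas (\ref{D}) and (\ref{key}) give $2d=3s^3+3s^2+11s$ and
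\begin{align*}
\pr{2d}a&=6t(t-3)^2,\\
\pr{2d}b&=12t(t-4)^2+3t(t-3)^2.
\end{align*}
We may take $c=a+2d=s^4+6s^3+8s^2+17s+4$. Indeed, $\pr ca\ge\pr aa>0$ and
\[
\pr cb=E^2+t\,(33t^2-213t+345)>0,
\]
since $E(0)\ne0$ and the quadratic has discriminant $-171$.

\head{Example 2} Consider the quartic family of [4, Example 1], which contains the example of [3]:
\[
a_1\in[11,89],\quad a_2=56,\quad a_3=88,\quad a_4\in[1,50].
\]
Here $p+q=56$ and $pq=50$. Since $O_\pm(0)=88$, the line in Lemma 3 is $q\lambda+p\mu=88$. Hence $G=(100-56t)/88$ and $22d=14s^3+22s^2+25s$. After multiplication by $22$, the two quadratics in (\ref{sos}) are
\begin{gather*}
132t^2-275t+1100,\\
1224t^2-2225t+1100,
\end{gather*}
and both have negative discriminant. Any member of the family plus a large multiple of $d$ is a common SPR numerator.

\head{Remark 1} For $n=4$, the polynomial of Lemma 3 can be written directly in terms of the interval endpoints. Put $\delta_i=a_i^+-a_i^-$, and suppose that $\delta_1,\delta_3$ are not both zero. With $\sigma=a_1^+a_3^+-a_1^-a_3^->0$, the line has coefficients $g=(\delta_3+\delta_1q)/\sigma$ and $h=(\delta_3+\delta_1p)/\sigma$. This gives
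\[
\sigma d=(a_2^-\delta_1+2\delta_3)s^3+\sigma s^2+(2a_4^+\delta_1+a_2^-\delta_3)s .
\]

\head{Remark 2} The segment proofs in [4,6,7] all derive a contradiction from a separating or supporting hyperplane. In [4,6] this requires tangency equations for ellipses and a deformation argument. In [7] it requires Carath\'eodory's theorem, the maximum modulus principle, an analysis of boundary zeros, and four cases according to parity and degree. The system (\ref{lin}) and the identities (\ref{key}) replace all of these steps. Zero frequency, infinite frequency and multiple zeros of $W$ need no separate treatment, because $\re(a/b)$ is already positive there.

\head{Remark 3} For quartic interval families the argument stays closer to [4], whose third proof of Lemma 9 intersects two line segments inside previously described feasible regions. Identity (\ref{sos}) makes those regions unnecessary, and Lemma 4 does the work of the two perturbations in [4, Lemmas 6 and 10]. We make no claim that this argument reaches the interval families of orders five to nine treated in [8].

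\section*{\centering 5. CONCLUSIONS}

A common SPR numerator for a stable monic segment of any order can be built from the sign changes of one real polynomial and a solution of one linear system. For stable monic interval families of order at most four, it can be built from explicit formulas. Together, the two constructions give a self-contained proof of the theorem of Wang and Yu, including the fourth-order existence claim of Anderson et al.

\end{document}
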